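# Non-Uniqueness of Dynamic User Equilibria with a Single Origin-Destination Pair and Smooth Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the continuous-time dynamic user equilibrium problem with exact flow propagation can have a continuum of solutions with different origin-destination travel times. This happens with one origin, one destination, an acyclic and initially empty network, and an infinitely differentiable demand. For linear link travel times, four nodes suffice, and after subdividing links the traffic can be arbitrarily light. For point queues, we give an eight-node network in which one equilibrium settles at free flow while another keeps a queue permanently. With suitable free flow times and study period, their total travel times differ by an arbitrarily large factor. In that network, arbitrarily accurate step approximations of the demand can produce either outcome. The demands are specially constructed, and they oscillate infinitely often near one instant.

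## 1. Introduction

A dynamic user equilibrium (DUE) model is meant to predict future traffic from the network and the demand. Ban, Liu and Ferris (*1*) wrote the model as a link-node complementarity problem with exact flow propagation. They studied existence and compactness for a time discretization of it, and they left the convergence of their solution method open. Behind both prediction and computation lies a more basic question: do the data determine the equilibrium travel times?

With several origin-destination (OD) pairs they need not, as Iryo (*7*) showed. For a single OD pair the evidence has pointed the other way. The problem then decomposes by departure time, and no traveler is affected by those who leave later (*9*, *10*). For point queues, Cominetti et al. (*5*) proved uniqueness among right-differentiable solutions. Olver et al. (*12*) removed that restriction for constant demand and also proved continuous dependence on the initial state. Uniqueness has been studied under other hypotheses by Wie et al. (*15*) in discrete time, by Mounce and Smith (*11*) for one OD pair, and by Iryo and Smith (*8*) for unidirectional networks.

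In this paper we prove that a single OD pair and a smooth demand do not guarantee uniqueness, for either of two standard link models.

- Theorem 1 treats link travel times that are linear in the number of vehicles on the link, as in the continuous-time model of (*1*). Uniqueness fails on the Braess network with a direct link added. After subdivision it fails at arbitrarily low utilization.
- Theorem 2 treats point queues. It shows that the uniqueness theorem of (*12*) does not extend to smooth time-varying demand, and that the ratio between the costs of two equilibria is unbounded.
- Theorem 3 shows that, in the point-queue example, discretizing the demand does not single out a solution.

To our knowledge, these are the first single-OD examples with non-unique travel times in either model. They show that any uniqueness theorem needs hypotheses beyond first-in-first-out (FIFO), causality and smooth data.

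The examples share one mechanism. An oscillating demand brings a few marginal bypasses into use, one after another. Each use enforces one equation of a linear system, so the traffic carries out Gauss-Seidel sweeps. Flow propagation makes the system so asymmetric that the sweeps amplify differences. When infinitely many sweeps accumulate at one instant, a difference can grow out of nothing.

Outward spirals of this kind are known for abstract dynamic complementarity problems. The idea is due to Mandelbaum (see *2*), and related examples appear in (*3*, *4*, *13*). Olver et al. (*12*) identified spirals as the possible obstacle to uniqueness of DUE and excluded them for constant demand. Our contribution is to realize them in traffic networks, where the link model dictates the matrix and a single demand function is the only input.

Section 2 states the model and a criterion for equilibrium. Section 3 constructs the spiral. Sections 4 and 5 treat linear link travel times and point queues, and Section 6 concludes.

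## 2. Continuous time DUE model

### 2.1 Network Constraints and DUE Condition

The network is an acyclic directed graph with origin $r$ and destination $s$. Parallel links are allowed. Let $A(i)$ and $B(i)$ be the sets of links leaving and entering node $i$. The demand rate $d\ge0$ is bounded and is given on a study period $[t_0,T]$, and $D$ is the cumulative demand. The network is empty at $t_0$, and vehicles are followed until they arrive. *Smooth* means $C^\infty$; for a demand this refers to the study period.

For a link $a$, let $U_a$ and $V_a$ be the cumulative inflow and exit flow, and let $u_a=U_a'$. A vehicle entering at time $t$ has travel time $\tau_a(t)$ and exit time $e_a(t)=t+\tau_a(t)$. Exact flow propagation and flow conservation read

$$V_a(e_a(t))=U_a(t),\tag{1}$$

$$\sum_{a\in A(i)}U_a(t)=\mathbf 1_{\{i=r\}}D(t)+\sum_{a\in B(i)}V_a(t),\qquad i\ne s.\tag{2}$$

Let $\pi_i(t)$ be the minimum travel time from $i$ to $s$ for a departure at time $t$. A flow is a DUE if, for every link $a=(i,j)$ and almost every $t$,

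$$0\le u_a(t)\ \perp\ \tau_a(t)+\pi_j(e_a(t))-\pi_i(t)\ge0 .\tag{3}$$

### 2.2 Link Travel Time Functions

The *linear model* has a free flow time $\alpha_a>0$ and a capacity $1/\beta_a$, where $\beta_a>0$:

$$\tau_a(t)=\alpha_a+\beta_a\,[U_a(t)-V_a(t)].\tag{4}$$

The *point-queue model* (*14*) has a free flow time $\alpha_a>0$ and a capacity $\nu_a>0$:

$$e_a(t)=\alpha_a+\max_{t'\le t}\Big\{t'+\frac{U_a(t)-U_a(t')}{\nu_a}\Big\}.\tag{5}$$

We use two standard facts about both models (*5*, *6*, *16*). First, a bounded inflow rate determines $e_a$ and $V_a$ uniquely, and $e_a$ is continuous and nondecreasing (FIFO). Second, the inflow up to time $t$ determines $e_a$ up to $t$ and $V_a$ up to $e_a(t)$.

### 2.3 Formulation by Departure Time

Following (*5*, *9*, *10*), we index all quantities by the departure time from the origin. A *labeling* consists of nondecreasing Lipschitz functions $\ell_i$ and $X_a$ on $[t_0,T]$ such that:

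- $\ell_r(t)=t$;
- $X(t)$ is a static $r$-$s$ flow of value $D(t)$;
- for each $a=(i,j)$, $X_a'$ is at most a constant multiple of $\ell_i'$.

A labeling defines bounded link inflow rates through $U_a(\ell_i(t))=X_a(t)$, with $U_a$ constant before $\ell_i(t_0)$ and after $\ell_i(T)$.

**Lemma 1** Suppose that for every link $a=(i,j)$ these inflows satisfy

$$e_a(\ell_i(t))\ge\ell_j(t)\ \text{ for all }t,\quad\text{with equality for almost every } t \text{ at which } X_a'(t)>0.\tag{6}$$

Then they form a DUE, and $\pi_r(t)=\ell_s(t)-t$ on every interval where $d>0$.

**Proof.** By (1) and (6), $V_a(\ell_j(t))\le X_a(t)$. If $X_a(t)>0$, let $t'\le t$ be the first time at which $X_a$ takes this value. By continuity, equality holds in (6) at $t'$. Hence $V_a(\ell_j(t))\ge V_a(\ell_j(t'))=X_a(t)$.

Thus $V_a(\ell_j(t))=X_a(t)$ for all $t$, and (2) holds at node $i$ at all times $\ell_i(t)$. At earlier times all terms of (2) vanish, and at later times they are constant.

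By (6) and FIFO, no route leaving $i$ at time $\ell_i(t)$ reaches $s$ before $\ell_s(t)$. For almost every $t$, the vector $X'(t)$ is a static flow. Each link with $X_a'(t)>0$ therefore lies on an $r$-$s$ route along which (6) holds with equality, and this route arrives at exactly $\ell_s(t)$. This gives the formula for $\pi_r$, and it gives (3) at time $\ell_i(t)$. Since the measure $dU_a$ is the image of $dX_a$ under $\ell_i$, condition (3) holds almost everywhere. □

The proof also shows that vehicles reach every node of their routes as early as possible. Our equilibria are therefore also route-based equilibria and, for point queues, Nash flows over time in the sense of (*5*, *9*, *12*). For point queues, (6) follows from the thin flow conditions of (*9*), which we use in the following form.

**Lemma 2** In the point-queue model put $q_a=\ell_j-\ell_i-\alpha_a$ for $a=(i,j)$. Suppose that $q_a(t_0)\le0$ and that, almost everywhere,

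$$X_a'\le\nu_a\ell_j',\qquad X_a'=\nu_a\ell_j'\ \text{ where } q_a>0,\qquad X_a'=0\ \text{ where } q_a<0.\tag{7}$$

Then (6) holds.

**Proof.** Put $H=\max\{\ell_j,\ell_i+\alpha_a\}-X_a/\nu_a$ and $J=\ell_i+\alpha_a-X_a/\nu_a$. Then $H\ge J$, with equality at $t_0$. By (7), $H$ is nondecreasing, and it is locally constant where $H>J$. So $H$ is the running maximum of $J$. By (5), $e_a(\ell_i)=H+X_a/\nu_a=\max\{\ell_j,\ell_i+\alpha_a\}$. This equals $\ell_j$ except where $q_a<0$, and there $X_a'=0$. □

If (7) holds on all links, the third requirement on a labeling follows from flow conservation.

## 3. A complementarity system with many solutions

Let $Z$ be a square matrix with positive diagonal. Given a function $F$ on $[0,1]$, we look for a nondecreasing Lipschitz vector function $m$ with $m(0)=0$ and

$$0\le m'(t)\ \perp\ z(t):=Zm(t)-F(t)\ge0 .\tag{8}$$

In the networks below, $m$ measures cumulative bypass flows and $z$ measures the excess travel times of the bypasses. The demand will be able to move $F$ only within a proper subspace $E$. The next lemma is a version of Mandelbaum's spiral (*2*) that allows for this restriction.

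Write $Z=Z^-+Z^+$, where $Z^+$ is the strictly upper triangular part. Vector inequalities are componentwise.

**Lemma 3** Suppose that

*a)* $(\mu Z^-+Z^+)w=0$ for some real $\mu$ with $|\mu|>1$ and some real vector $w\ne0$;

*b)* there is $\bar m>0$ with $b:=Z\bar m>0$, and for each $j$ there is $f^j\in E$ with $f^j_j=b_j$ and $f^j_i<b_i$ for $i\ne j$.

Then there are $\eta_0>0$ and a smooth $F:\mathbb R\to E$, vanishing outside $[0,1]$, with the following property. For every $|\eta|\le\eta_0$, system (8) has a solution with

$$m(1)=\bar m+\eta w,\qquad z(1)>0,\qquad m_j'\le|F_j'|/Z_{jj}.$$

**Proof.** Let $1<\lambda<|\mu|$. For $n=0,-1,-2,\dots$ put

$$M^n=\lambda^n\bar m+\eta\mu^nw .$$

This will be the value of $m$ after sweep $n$. By *a)*,

$$(Z^-M^n+Z^+M^{n-1})_j=\lambda^n(Z^-\bar m+\lambda^{-1}Z^+\bar m)_j=:\lambda^nc_jb_j .\tag{9}$$

The numbers $c_j$ do not depend on $n$ or $\eta$, and they tend to 1 as $\lambda\to1$.

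Since $|\mu^n|\le\lambda^n$, both $\lambda^{-n}M^n$ and $\lambda^{-n}M^{n-1}$ equal $\bar m+O(\lambda-1+|\eta|)$, uniformly in $n$. We take $\lambda$ close to 1, and then $\eta_0$ small compared with $\lambda-1$. This gives $M^n>M^{n-1}>0$ for all $n$, and $ZM^0>0$.

Divide $(0,1]$ into stages $(n,j)$, in lexicographic order, with lengths proportional to $(1-n)^{-2}$. Fix a smooth pulse on $[0,1]$ that vanishes near both ends, rises monotonically to 1 and then falls monotonically. Let $\chi$ be its copy rescaled to the current stage. On stage $(n,j)$ define

$$F(t)=\lambda^nc_j\,\chi(t)f^j .$$

The $k$-th derivative of $F$ on this stage is $O(\lambda^n(1-n)^{2k})$, which tends to 0 as $n\to-\infty$. Hence $F$, extended by zero, is smooth. It does not depend on $\eta$.

On stage $(n,j)$, set $m_i=M_i^n$ for $i<j$ and $m_i=M_i^{n-1}$ for $i>j$. Up to the peak of the pulse, set

$$m_j(t)=\max\Big\{M_j^{n-1},\ M_j^n-\frac{\lambda^nc_jb_j\,(1-\chi(t))}{Z_{jj}}\Big\}.$$

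After the peak, set $m_j=M_j^n$. Because $\lambda^{-n}(M_j^n-M_j^{n-1})$ is small, $m_j$ starts the stage at $M_j^{n-1}$. So $m$ is continuous and nondecreasing, tends to 0 as $t\to0$, and obeys the stated bound on $m_j'$.

By (9),

$$z_j=Z_{jj}(m_j-M_j^n)+\lambda^nc_jb_j(1-\chi).$$

This is nonnegative, and it vanishes whenever $m_j$ increases. For $i\ne j$,

$$\lambda^{-n}z_i=b_i-\chi f_i^j+O(\lambda-1+|\eta|),$$

which is positive by *b)*. Thus (8) holds. □

System (8) is homogeneous, so $F$ and all these solutions may be multiplied by a common factor $\zeta>0$.

## 4. Non-uniqueness with linear link travel times

### 4.1 Loading a Road to an Exact Steady State

We first need a smooth inflow that brings an empty road to an exact steady state in finite time. We obtain it by prescribing the exit flow and solving (1) and (4) backwards.

**Lemma 4** Consider links $1,\dots,N$ in series, with travel times (4) and $\beta_k=1$. Let $0<\rho<\rho'<1$. There is a flow on this road whose cumulative counts $W_0,\dots,W_N$ at the nodes are smooth, vanish at all early times, satisfy $0\le W_k'\le\rho'$, and have slope $\rho$ at all late times. Its travel times satisfy $\tau_k\le\alpha_k/(1-\rho')$.

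**Proof.** Let $V$ be smooth, with $0\le v=V'\le\rho'$. Suppose that $V$ vanishes at early times and that $v=\rho$ at late times. The map $G(t)=t-V(t)$ is an increasing diffeomorphism of $\mathbb R$. Put

$$e(t)=G^{-1}(G(t)+\alpha),\qquad U=V\circ e.$$

Then $e(t)-t=\alpha+U(t)-V(t)$, so $V$ is the exit flow produced by the inflow $U$. Moreover,

$$e(t)-t\le\frac{\alpha}{1-\rho'},\qquad e'=\frac{1-v}{1-v\circ e},\qquad u=(v\circ e)\Big(1+\frac{v\circ e-v}{1-v\circ e}\Big).$$

Hence $u$ is smooth and nonnegative, vanishes at early times, and equals $\rho$ at late times. The same formulas give $\sup u\le\sup v+C\operatorname{Lip}(v)$ and $\operatorname{Lip}(u)\le C\operatorname{Lip}(v)$, where $C$ depends only on $\alpha$ and $\rho'$.

Now let $W_N'$ rise smoothly from 0 to $\rho$, and apply this construction $N$ times. If the rise is slow enough, all rates stay below $\rho'$. □

### 4.2 A Network with Four Routes

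For $L\ge1$, the network $G_L$ has a main road $0\to1\to\dots\to3L$, with $r=0$ and $s=3L$. It also has three bypass links, numbered in this order:

$$(L,3L),\qquad(0,2L),\qquad(0,3L).$$

Thus $G_1$ is the Braess network with a direct link added, and $G_L$ is a subdivision of it.

**Theorem 1** Let link travel times be given by (4).

*a)* On $G_1$ there are parameters $\alpha_a,\beta_a>0$ and a smooth demand for which there is a continuum of DUEs. Their OD travel times are pairwise different throughout an interval on which the demand is positive.

*b)* For every $\varepsilon\in(0,1)$ the same holds on some $G_L$, with $\beta_au_a\le\varepsilon$ on every link in each of these equilibria.

**Proof.** *Step 1: the matrix.* For $p,\omega>0$ let

$$Z=\omega I+\begin{pmatrix}1+p&p+p^2-1&p+p^2\\1&1+p&1+p\\1+p&p+p^2&1+p+p^2\end{pmatrix},\quad g^1=\begin{pmatrix}p+p^2\\1+p\\1+p+p^2\end{pmatrix},\quad g^2=\begin{pmatrix}p^2-1\\p\\p^2\end{pmatrix}.$$

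The vectors $g^1,g^2$ form a basis of the plane $E=\{F:F_3=F_2+pF_1/(1+p)\}$.

At $p=\omega=0$ we have $\det(\mu Z^-+Z^+)=\mu(\mu^2+\mu-1)$. This has the simple root $\mu=-(1+\sqrt5)/2$, with null vector $(1,\mu,-1)$. So for small $p$ and $\omega$, condition *a)* of Lemma 3 holds with $w_3\ne0$.

For $\bar m=(2,1,1)$, the vector $b=Z\bar m$ is then close to $(1,4,3)$. Condition *b)* holds with

$$f^1=\Big(b_1,\,0,\,\frac{pb_1}{1+p}\Big),\qquad f^2=\Big(-\frac{(1+p)b_2}{p},\,b_2,\,0\Big),\qquad f^3=(0,\,b_3,\,b_3).$$

Fix such an $\omega$, and choose $\rho$ and $L$ so that $p=(1-\rho)^L$ is small enough. For part *a)* of the theorem, take $L=1$ and $\rho$ close to 1. For part *b)*, take $\rho=\varepsilon/2$ and $L$ large.

*Step 2: parameters and start-up.* Put $\bar\tau_1=4$, $\bar\tau_k=8$ for $k\ge2$, and $\theta_k=\bar\tau_1+\dots+\bar\tau_k$. Main link $k$, from node $k-1$ to node $k$, has $\beta_k=1$ and $\alpha_k=(1-\rho)\bar\tau_k$. Its travel time under a steady flow $\rho$ is therefore $\bar\tau_k$. For a small $B>0$, the bypass from $i$ to $j$ has

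$$\beta=\frac{\omega(1-p)}{\rho},\qquad \alpha=\sum_{k=i+1}^{j}\big[\bar\tau_k+(1-\rho)^{k-1}B\big].\tag{10}$$

Apply Lemma 4 to the main road. Take $\rho'<2\rho$ so close to $\rho$ that $\alpha_k/(1-\rho')\le\bar\tau_k+(1-\rho)^{k-1}B$ for all $k$. Shift time so that every $W_k$ is affine on $[0,\infty)$. There we have $W_k(t)=D_0+\rho(t-\theta_k)$ for a constant $D_0$.

The study period is $[t_0,6]$, where $t_0<0$ precedes the first departure. For $t\le0$, let $D=W_0$, send all vehicles along the main road, and let $\ell_k(t)$ be their arrival times. By (10) no bypass is faster, so (6) holds for $t\le0$.

*Step 3: the demand.* Take $F$ and $m$ from Lemma 3, multiply them by a small $\zeta>0$, and shift them to $[4,5]$. Extend $m$ by constants. Define smooth functions $\varphi,\psi$, vanishing outside $[4,5]$, by

$$F=\varphi g^1+c\,\psi g^2,\qquad c=\frac{\rho(1-\rho)^{L-1}}{1-p}.$$

On $[0,6]$ let $D(t)=D_0+\rho t+\delta(t)$. On $[0,1]$ define $\delta$ parametrically by

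$$t=t'-4+\frac{\psi(t')}{1-\rho},\qquad\delta(t)=-\frac{\psi(t')}{1-\rho},\qquad t'\in[4,5].\tag{11}$$

Let $\delta=0$ on $[1,2]$. On $[2,3]$ let $\delta$ rise smoothly from 0 to $B$, flat at both ends. On $[3,6]$ let $\delta=B+\varphi$.

If $\zeta$ is small compared with $B$, then (11) defines a smooth function and $\delta\le B$ on $[0,4]$. The demand is smooth and does not depend on $\eta$. The ripple (11) is chosen so that it reappears as $-\psi$ in the exit flow of the first link.

*Step 4: the main road.* For $t\in[0,6]$ let bypass $j$ have cumulative flow $m_j(t)$. Let $\xi_k$ be $\delta$ minus the cumulative flows of the bypasses that span link $k$. Put $X_k=D_0+\rho t+\xi_k$ and $\ell_k=t+\theta_k+y_k$, where

$$y_0=0,\qquad y_1=\xi_1+\psi,\qquad y_k=(1-\rho)y_{k-1}+\xi_k\quad(k\ge2).\tag{12}$$

For small $B$ and $\zeta$ we have $|y_k|\le1$, $\ell_k'\ge2/3$ and $0<X_k'\le4\rho/3$, uniformly in $\eta$. So this is a labeling, and inflow rates on the main road are at most $2\rho$. For small $\zeta$, the bypasses also have $\beta_au_a\le2\rho$.

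We claim that $e_k(\ell_{k-1}(t))=\ell_k(t)$. Link $k$ has the start-up inflow until time $\theta_{k-1}$, so $V_k=W_k$ until time $\theta_k$. For $k\ge2$ we have $0\le\ell_{k-1}(t)\le\theta_k$. Hence (4) gives

$$e_k(\ell_{k-1})=\ell_{k-1}+\alpha_k+X_k-W_k(\ell_{k-1})=t+\theta_k+(1-\rho)y_{k-1}+\xi_k=\ell_k .$$

For $k=1$ and $t\in[0,2]$, the same calculation gives $e_1(t)=t+4+\delta(t)$. By (1) and (11), it follows that $V_1=W_1-\psi$ on $[0,6]$. Therefore $e_1(t)=t+4+\xi_1+\psi=\ell_1(t)$ on $[0,6]$, which proves the claim.

*Step 5: the bypasses.* Put $Y_i=\rho\,y_{iL}/(1-p)$. Summing the recursion (12) gives

$$Y_1=\delta+c\psi-m_2-m_3,\qquad Y_2=pY_1+\delta-m_1-m_2-m_3,\qquad Y_3=pY_2+\delta-m_1-m_3.$$

A bypass leaving node $i$ is unused before $\ell_i(4)$, and its free flow time is at least 12. So no vehicle exits it before $\ell_i(6)$, and the travel time of bypass $j$ is $\alpha+\beta m_j(t)$. Using (10), the three differences $e_a(\ell_i)-\ell_j$ in (6) form the vector

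$$\frac{1-p}{\rho}\left[\,\omega m+Bg^1-\begin{pmatrix}Y_3-Y_1\\Y_2\\Y_3\end{pmatrix}\right]=\frac{1-p}{\rho}\,\big[Zm-(\delta-B)g^1-c\psi g^2\big].\tag{13}$$

On $[0,4]$ the last bracket is $(B-\delta)g^1\ge0$, and $m=0$. On $[4,6]$ it is $Zm-F$. So (6) follows from (8), and Lemma 1 gives a DUE for each $|\eta|\le\eta_0$.

*Step 6: the travel times differ.* On $[5,6]$ we have $d=\rho$ and $m=\zeta(\bar m+\eta w)$. The last row of $Z^+$ is zero, so $(Zw)_3=0$. Hence the third entry of (13) does not depend on $\eta$. That entry equals $\alpha+\beta m_3-\pi_r(t)$, with the parameters of the third bypass. Therefore

$$\pi_r(t)=\text{constant}+\beta\zeta w_3\,\eta\qquad\text{on }[5,6],$$

and $w_3\ne0$. □

## 5. Non-uniqueness with point queues

### 5.1 Test Network

The nodes, in topological order, are $0,1,2,3,4,5',5,6$, with $r=0$ and $s=6$. The sixteen links are listed in Table 1. The feeder links serve only to build the queues on the main links.

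**Table 1** Links of the point-queue network

| Type | Links | Capacities $\nu_a$ | Lengths $\hat\alpha_a$ |
|---|---|---|---|
| Main | (0,1), (1,2) | 4, 4 | 0, 0 |
| Main | (2,3), (3,4), (4,6) | 3, 3, 3 | 0, 0, 0 |
| Main | (2,5), (5,6) | 1, 3 | 0, 1 |
| Side road | (0,5′), (5′,5) | 15, 5/2 | 19, 0 |
| Feeder | (0,1), (0,2), (0,3), (0,4) | 2, 2, 3/4, 6/5 | 19, 19, 20, 20 |
| Bypass | (1,6), (2,4), (3,5′) | 1, 1, 1 | 49/8, 25/8, 1/2 |

Given $\kappa>0$, choose numbers $\kappa_i$ that increase strictly in the topological order, from $\kappa_0=0$ to $\kappa_6=\kappa$. Link $a=(i,j)$ has free flow time $\alpha_a=\hat\alpha_a+\kappa_j-\kappa_i>0$. The free flow OD travel time is then $\kappa$.

### 5.2 Equilibria with Different Permanent Queues

**Theorem 2** There are $\gamma>0$ and a smooth demand $d:[0,\infty)\to[0,42]$, with $d(t)=3$ for $t\ge34$, that have the following property. For every $\kappa>0$, every $T>34$ and every $g\in[0,\gamma]$, the point-queue network of Table 1 has a DUE on $[0,T]$ with

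$$\pi_r(t)=\kappa+g\qquad\text{for all }t\in[34,T].$$

Consequently, for small $\kappa$ and large $T$, the total travel times of two equilibria of the same instance differ by an arbitrarily large factor.

**Proof.** Adding $\kappa_i$ to each label $\ell_i$, while replacing $\hat\alpha$ by $\alpha$, leaves every $q_a$ unchanged. So we verify (7) with the lengths $\hat\alpha_a$. Throughout, $\ell_0=t$, we write $\ell=(\ell_1,\dots,\ell_6)$, and the flow of a link means $X_a'$. Links to which no flow is assigned carry none. A *ramp* is a smooth monotone transition, flat at both ends, whose mean is the average of its end values.

The demand begins as follows. It equals 42 on $[0,2]$, ramps to 0 on $[2,4]$, vanishes on $[4,7]$, ramps to 6 on $[7,8]$, and equals 6 on $[8,11]$.

*Phase 1: $0\le t\le2$.* Put

$$\ell_1=\ell_2=\ell_5=\ell_{5'}=10.5\,t,\qquad \ell_3=\ell_4=\ell_6=\min\{14t,\ 10.5\,t+1\}.$$

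Until $t=2/7$, all demand takes the main route 0-1-2-3-4-6. Afterwards that route carries 31.5, and the main route 0-1-2-5-6 carries 10.5. Only the main links (0,1) and (2,3) have $q_a>0$, and their flows equal $\nu_a\ell_j'$. The other links in use have $q_a=0$ and flow at most $\nu_a\ell_j'$. So (7) holds.

*Phase 2: $2\le t\le7$.* Put $\sigma=(D(t)-84)/42$ and

$$\ell=(21,21,22,22,21,22)+\sigma\,(2,3,4,5,6,7),\qquad \ell_{5'}=t+19.$$

The main links, the feeders and (5′,5) carry $\nu_a\ell_j'$. Link (0,5′) has $q_a=0$ and carries $15\sigma'\le15$. Flow is conserved: the flows through nodes $1,\dots,6$ are $12,18,15,21,21,42$ times $\sigma'$.

The main links have $q_a\ge0$. The feeder into node $i$ has $q_a=(i+1)\sigma-(t-2)$, and (5′,5) satisfies the same formula with $i=5$. On $[2,4]$ the function $\sigma$ is concave and rises from 0 to 1, so these values are nonnegative. On $[4,7]$ all flows vanish and $\ell$ is constant. Thus (7) holds on these links. The bypasses are checked at the end of Phase 3.

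*Phase 3: $7\le t\le11$.* Now put $\sigma=(D(t)-126)/42$ and

$$\ell=(23,24,26,27,27,29)+\sigma\,(\tfrac{27}{4},\tfrac{27}{4},7,7,6,7),\qquad\ell_{5'}=t+19.$$

The main links and (5′,5) carry $\nu_a\ell_j'$, and (0,5′) carries $15\sigma'$. Flow is again conserved, and the main links have $q_a>0$.

We have $7\sigma'\le1$, and $7\sigma=t-7.5$ for $t\ge8$. The four feeders have

$$q_a=4-t+\tfrac{27}{4}\sigma,\quad 5-t+\tfrac{27}{4}\sigma,\quad 6-t+7\sigma,\quad 7-t+7\sigma.$$

These are nonpositive, and they are at most $-1/2$ for $t\ge8$. Link (5′,5) has $q_a=8-t+6\sigma\ge0$, with equality at $t=11$. At that time

$$\ell=(26.375,\ 27.375,\ 29.5,\ 30.5,\ 30,\ 32.5),\qquad\ell_{5'}=30.$$

So at $t=11$ every main link has $q_a\ge1$, while the side road and the three bypasses have $q_a=0$.

No bypass has $q_a>0$ before this time. Indeed, $\ell_6-\ell_1$ and $\ell_4-\ell_2$ are nondecreasing on $[0,11]$. Also $\ell_{5'}\le\ell_3$ on $[0,2]$, and $\ell_3\ge t+18.5$ on $[2,11]$. Hence (7) holds on all links throughout $[0,11]$.

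*Phase 4: $11\le t\le12$.* This is where the equilibria separate. Let

$$Z=\begin{pmatrix}7&3\\-10&4\end{pmatrix},\qquad E=\mathbb R\,(1,-4).$$

Lemma 3 applies with

$$\mu=-\tfrac{15}{14},\quad w=(2,5),\quad\bar m=(1,3),\quad b=(16,2),\quad f^1=(16,-64),\quad f^2=(-\tfrac12,2).$$

Shift $F$ and $m$ to $[11,12]$ and write $F=(\varphi,-4\varphi)$. Scale them by a factor $\zeta$ so that $|\varphi'|\le1/100$. Then $m_1'\le1/700$ and $m_2'\le1/100$.

The demand on this interval is $d=6+24\varphi'$, which does not depend on $\eta$. Put $\ell_i(t)=\ell_i(11)+(t-11)+y_i(t)$, where $y_5=y_{5'}=0$ and

$$\begin{aligned}y_1&=3\varphi+3m_1+3m_2,& y_2&=3\varphi-3m_1+3m_2,& y_3&=4\varphi-10m_1+4m_2,\\ y_4&=4\varphi-10m_1,& y_6&=4\varphi-4m_1.\end{aligned}$$

The flows are as follows:

- each main link $(i,j)$ carries $\nu_a(1+y_j')$;
- the bypasses (1,6), (2,4) and (3,5′) carry $24m_1'$, $18m_1'$ and $12m_2'$;
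- link (5′,5) carries $2+3y_6'$, and link (0,5′) carries $2+3y_6'-12m_2'$.

Conservation at nodes 5 and 5′ is immediate. At nodes 1 to 4 it follows from

$$4y_1=4y_2+24m_1,\quad 4y_2=3y_3+18m_1,\quad 3y_3=3y_4+12m_2,\quad 3y_4+18m_1=3y_6.$$

The flow has value $d$ because $6y_6+24m_1=24\varphi$.

All $|y_i|$ and $|y_i'|$ are below $1/10$. So the main links keep $q_a>0$, and the feeders keep $q_a<0$. The side road has $q_a=0$. The flows on the side road and on the bypasses lie between 0 and $\nu_a\ell_j'$. Finally, the values of $-q_a$ on the three bypasses are

$$y_1-y_6=y_2-y_4=7m_1+3m_2-\varphi=z_1,\qquad y_3-y_{5'}=-10m_1+4m_2+4\varphi=z_2 .$$

Hence (7) follows from (8). At the end of this phase,

$$\ell_6(12)=33.5-4\zeta(1+2\eta).\tag{14}$$

*Phase 5: making the difference permanent.* At $t=12$ the bypasses have $q_a<0$, uniformly in $\eta$. Let $d$ ramp from 6 to 0 on $[12,12+h]$. With $c=\min\{1,d/2\}$, put

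$$\ell_3'=\ell_4'=\ell_6'=d/6,\qquad\ell_5'=\ell_{5'}'=c,\qquad\ell_1'=\ell_2'=(d/2+c)/4 .$$

The main links carry $\nu_a\ell_j'$, and the side road carries $d/2-c$. Take $h\le1/10$ so small that, for all $\eta$, no $q_a$ on a main link, feeder or bypass changes sign. The side road has $q_a=0$ while $d\ge2$. After that it has $q_a\le0$ and no flow. So (7) holds.

Write $\Lambda(\eta)=\ell_6(12+h)=\ell_6(12)+h/2$, which lies in $[33.4,33.6]$. Let $\Lambda_0=\Lambda(\eta_0)$ be its smallest value. All other labels are below 32 at time $12+h$.

Let $d=0$ until time $\Lambda_0-1/4$, and put $\ell_i(t)=\max\{\ell_i(12+h),t\}$ at every node. Condition (7) holds, because $q_a>0$ implies $\ell_j>t$ and hence $\ell_j'=0$.

Finally, let $d$ ramp from 0 to 3 on $[\Lambda_0-1/4,\Lambda_0+1/4]$ and then remain at 3. Send this demand along the main route 0-1-2-3-4-6. Put $\ell_i=t$ for $i\ne6$, and $\ell_6'=d/3$. Then $\ell_6-t$ decreases from $\Lambda(\eta)-\Lambda_0+1/4<1$ to $\Lambda(\eta)-\Lambda_0\ge0$ and stays there. Only link (4,6) can have $q_a>0$, and it carries $3\ell_6'$. So (7) holds.

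By Lemmas 1 and 2, each $\eta$ gives a DUE for the same demand. By (14), for $t\ge34$,

$$\pi_r(t)=\kappa+\Lambda(\eta)-\Lambda_0=\kappa+8\zeta(\eta_0-\eta).$$

This proves the first assertion with $\gamma=16\zeta\eta_0$, which does not depend on $\kappa$. As $T\to\infty$, the ratio of the total travel times for $g=\gamma$ and $g=0$ tends to $1+\gamma/\kappa$. □

### 5.3 Discretized Demands

In computations the demand is usually replaced by a step function. Theorem 3.1 of Olver et al. (*12*) states that, for constant positive demand and any feasible initial vector of earliest arrival times, the earliest arrival times of a Nash flow over time are unique. On a step with zero demand, they are determined by the queues already present. Applying this step by step, a demand with finitely many steps determines the travel times of Nash flows over time. One might therefore hope that refining the steps selects a solution. It does not.

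**Theorem 3** Consider the network, the demand $d$ and the number $\gamma$ of Theorem 2.

*a)* For every $g\in[0,\gamma]$ there are step demands converging uniformly to $d$, each of which has a DUE with $\pi_r=\kappa+g$ on $[34,T]$.

*b)* There is a constant $C$ such that, for every integer $K\ge1$, two step demands with at most $4K+13$ steps differ by at most $CK^2(14/15)^K$ and have DUEs with $\pi_r=\kappa$ and $\pi_r=\kappa+\gamma$ on $[34,T]$.

**Proof.** We modify Phase 4, omitting the factor $\zeta$ from the notation. Choose $\eta$ to match $g$, and put $n=-K$. Delete all pulses before sweep $n$. Lower the height of $\varphi$ in stage $(n,1)$ from $7M_1^n+3M_2^{n-1}$ to $7M_1^n$.

Up to the peak of this pulse, take $m=(\varphi/7,0)$. Then $z=(0,18m_1)$. From this peak to the trough of $\varphi$ in stage $(n,2)$, take

$$m_1=M_1^n,\qquad m_2=\max\{0,\ (10M_1^n-4\varphi)/4\}.$$

This solves (8), with the same bounds on $m'$ as before. By (9), $m=M^n$ at the trough. From there we continue with the solution of Lemma 3.

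Now average the modified demand over the cells of a finite grid. Let the grid contain the ends of all ramps, and the ends and peaks of all remaining stages. Each ramp keeps its monotonicity and its integral. Each pulse keeps its height and its two monotone parts, and its largest slope does not increase. These are the only properties used to verify (7) and (8). The step demand therefore has a DUE with $\pi_r=\kappa+g$ on $[34,T]$.

The slopes of the deleted and modified pulses tend to 0 as $K\to\infty$. Letting the mesh also tend to 0 proves *a)*.

For *b)*, use the coarsest such grid and $\eta=\pm\eta_0$. There are four steps in each of $K+1$ sweeps, and nine other steps. The two demands differ only in stage $(n,1)$. There the pulse heights differ by $O(|\mu|^{-K})$, and the stage has length of order $K^{-2}$. □

It follows that a procedure which knows the demand only up to some positive uniform tolerance cannot guarantee a travel time error below $\gamma/2$ on this network, however small the tolerance is.

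## 6. Conclusions and future research

We showed that a smooth demand between a single OD pair need not determine the equilibrium travel times. This holds for linear link travel times, even in arbitrarily light traffic, and for point queues, where the difference can be permanent. In the point-queue example, step demands restore uniqueness, but the sensitivity to the data can grow exponentially with the number of steps. A general convergence theory for DUE must therefore restrict the network or the demand, or allow convergence to a set of equilibria.

The examples have limits. The bypass lengths are tuned to produce exact ties, and the demands are not analytic. We did not try to make the absolute differences in travel time large; the large ratio in Theorem 2 comes from a small free flow time. We also make no claim about the discrete model of (*1*) at a fixed time step, or about the inflow term added to its travel time function.

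Two questions remain for future study. The first is which network topologies guarantee uniqueness for every demand. The second is whether small errors in route perception select one member of the continuum as the errors vanish.
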